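# Tight Bounds for Dynamic Graph Neural Networks with Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Banihashem, Hajiaghayi, JafariRaviz, Lattanzi and Mittal showed that the fixed point of non-linear GNN propagation on an undirected graph can be maintained in amortized time $O(1/\epsilon)$ per edge update. Their model has no attention. We determine how far this bound extends when neighbors are weighted by a bounded attention kernel of the node attributes.

The answer depends on the contraction factor $\gamma$ and on one number $\kappa\ge1$, the irreversibility of the kernel. If $\gamma\kappa<1$, the $O(1/\epsilon)$ bound survives. If $\gamma\kappa>1$, we prove an unconditional lower bound of $\Omega(\epsilon^{-p})$ for every algorithm that maintains the node values explicitly. The exponent $p=p(\gamma,\kappa)>1$ is explicit and can be arbitrarily large. We prove a matching upper bound for the push algorithm, with no dependence on the size of the graph. For dot-product attention with matrix $Q$ on attributes of norm at most one, $\kappa=\exp\|Q-Q^T\|$.

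## 1 Introduction

Many scalable Graph Neural Networks (GNNs) propagate features to a fixed point and then apply a classifier. When the graph changes, the fixed point has to be repaired. For linear propagation, this can be done by local push operations [ACL06, ZLG16, ZWW+22]. Banihashem et al. [BHJ+26] extended push to Lipschitz activations and adversarial updates. They obtained amortized update time $O(1/\epsilon)$ for degree-normalized error $\epsilon$.

Their edge weights depend only on degrees. They list attention among the features that their model lacks, and they remark that other weight matrices of spectral radius at most one may call for a different dynamic algorithm.

Bounded attention looks like a mild change. The graph stays undirected, each weight moves by at most a constant factor, and the contraction factor is the same. One might therefore expect the update time to change by only a constant factor. We show that its exponent changes.

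**Our Contributions.** Let $\alpha$ be the teleportation probability, let the activation be $K$-Lipschitz, and put $\gamma=K(1-\alpha)$. A node with attribute $h$ gives a neighbor with attribute $h'$ the weight $\omega(h,h')$ before normalization. We define the *irreversibility* of the kernel $\omega$ as

$$
\kappa=\sup_{h^0,h^1,\dots,h^q=h^0}\ \left(\prod_{\ell=1}^q\frac{\omega(h^\ell,h^{\ell-1})}{\omega(h^{\ell-1},h^\ell)}\right)^{1/q}, \tag{1}
$$

where the supremum is over all finite cycles of attributes. We also define

$$
p(\gamma,\kappa)=1+\sup_{0<\lambda<\gamma}\ \frac{\ln\left(\kappa\,\frac{\gamma-\lambda}{1-\gamma\lambda}\right)}{\ln(1/\lambda)}. \tag{2}
$$

The following theorem applies to the *regular* activations of Section 2.1, which include the identity, ReLU, ELU, tanh, hard tanh and softsign.

**Theorem 1.1.** *Fix $\alpha$, the normalization parameter, a regular activation, and a bounded kernel for which the supremum in (1) is attained. For input values in $[-1,1]$, the optimal amortized time for explicitly maintaining the fixed point is*

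- *$\Theta(1/\epsilon)$ if $\gamma\kappa<1$;*
- *$\Theta(\epsilon^{-p(\gamma,\kappa)})$ if $\gamma\kappa>1$, and in this case $p(\gamma,\kappa)>1$;*
- *between $\Omega(1/\epsilon)$ and $O(\log(1/\epsilon)/\epsilon)$ if $\gamma\kappa=1$.*

The theorem follows from Theorems 2.3 and 2.9. The lower bound allows randomization, unlimited preprocessing, and advance knowledge of the updates. The upper bound is deterministic and holds for all $K$-Lipschitz activations. If the supremum in (1) is not attained, the upper bound is unchanged and the lower bound holds with every exponent below $p(\gamma,\kappa)$.

For example, take ReLU, $\alpha=0.1$, and dot-product attention with matrix $Q$ on the unit ball. The $O(1/\epsilon)$ bound fails once $\|Q-Q^T\|$ exceeds $0.106$. At $\|Q-Q^T\|=2$, the optimal exponent is about $5.39$.

**Our Techniques.** The hard instance is a layered graph whose attributes follow a cycle from (1). Going around the cycle, nodes favor the previous layer over the next. A signal can therefore decay by a factor $\lambda$ per layer while the number of edges grows by $\lambda^{-p}$ per layer.

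The upper bound needs a new analysis. The potential in [BHJ+26] is a weighted sum of residuals, and with attention a push can increase that sum. We instead decompose the trajectory of each node into *swings*. For each edge, we pair the $r$-th largest swing at one endpoint with the $r$-th largest swing at the other, over the lifetime of the edge. This reduces the amortized analysis to an inequality in two variables, whose equality case is the layered graph.

**Related Work.** The closest work is [BHJ+26]. Our algorithm is theirs with attention weights added, and it includes the rescaling of Zhang, Lofgren and Goel [ZLG16]. They use a star to prove that their algorithm needs $\Omega(1/\epsilon)$ time, and we reuse that graph when $p=1$.

Jayaram et al. [JŁM+24] prove lower bounds for explicitly maintaining PageRank by counting the entries that must change, as we do. Their hard instances are directed and their bounds grow with the graph. Our instances are undirected, and the complexity is a fixed power of $1/\epsilon$. Systems for incremental GNN inference are studied experimentally in [NAHS26, WLZ+26]. For random walks, it is known that a small bias at each step can boost a rare event polynomially [ABK+92, HSS20]. Our construction uses a related effect.

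Several of our tools are classical. The condition $\kappa=1$ is Kolmogorov's criterion for reversibility [Kel79]. Swings are defined through truncated variation [Łoc13] and are closely related to rainflow counting [BS96]. Testing an inequality against powers of a truncated function is standard in elliptic regularity; see [Mos60].

**Relation to other GNN models.** Our attention scores depend on fixed attributes, as in the first layer of GAT [VCC+18] and the linear variant of GRAND [CRG+21]. With the identity activation and row normalization, our model is the attention diffusion of MAGNA [WYHL21].

## 2 Dynamic Attention

### 2.1 Preliminaries

Let $G$ be an undirected, unweighted graph in which every node has a permanent self-loop. We write $N(i)$ for the neighborhood of $i$, including $i$, and $d(i)=|N(i)|$. Let $D$ be the diagonal matrix of degrees.

Node $i$ has an input value $s_i$ and a fixed attribute $h_i$ in a set $\mathcal H$. A *bounded kernel* is a function $\omega:\mathcal H\times\mathcal H\to[1,\Lambda]$. Softmax attention with bounded logits has this form after rescaling. Note that $1\le\kappa\le\Lambda$. For a normalization parameter $\beta\in[0,1]$, let

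$$
P_{ij}=\frac{\omega(h_i,h_j)}{\sum_{l\in N(i)}\omega(h_i,h_l)}\quad (j\in N(i)),\qquad W=D^{1-\beta}PD^{\beta-1},
$$

with $P_{ij}=0$ otherwise. A constant kernel gives exactly the matrix of [BHJ+26].

Let $\alpha\in(0,1)$, and let each $f_i$ be $K$-Lipschitz with $0<K\le1$. The fixed point $z^*$ is defined by

$$
z_i^*=f_i\big(\alpha s_i+(1-\alpha)(Wz^*)_i\big).
$$

We work with the scaled vector $x=D^{\beta-1}z$. In these coordinates,

$$
x_i^*=\phi_{i,d(i)}\big((Px^*)_i\big),\qquad \phi_{i,d}(m)=d^{\beta-1}f_i\big(\alpha s_i+(1-\alpha)d^{1-\beta}m\big).
$$

Each $\phi_{i,d}$ is $\gamma$-Lipschitz and $P$ is stochastic, so $x^*$ exists and is unique. Let $B>0$ be such that every $\phi_{i,d}$ maps $[-B,B]$ into itself. Any $B\ge\max_i|f_i(\alpha s_i)|/(1-\gamma)$ works.

An algorithm *explicitly maintains* the fixed point if, after every update, it stores an array $x$ with $\|x-x^*\|_\infty\le\epsilon$, or the corresponding array $z$. This is the guarantee $|z_i-z_i^*|\le\epsilon\,d(i)^{1-\beta}$ of [BHJ+26]. Arithmetic and evaluations of $\omega$ and $\phi_{i,d}$ take unit time. Amortized time is the total time divided by $m_0+k$, where $m_0$ counts the initial edges, including self-loops, and $k$ counts the updates.

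For the lower bound, all nodes use one activation $f$. We call $f$ *regular* if it is non-decreasing and $K$-Lipschitz, $f(0)=0$, and for some constant $C_f\ge 0$,

$$
f(t)\ge Kt(1-C_ft)\qquad\text{for all }t\ge0.
$$

### 2.2 The Exponent

The first lemma gives the inequality that determines $p$. When $p=1$, we read $a^{p-1}$ as $1$ for $a>0$ and as $0$ for $a=0$.

**Lemma 2.1.** *Let $p=p(\gamma,\kappa)$. If $\gamma\kappa\le1$, then $p=1$. If $\gamma\kappa>1$, then $p>1$ and the supremum in (2) is attained. In both cases, for all $a,b\ge0$ and all $w,w'>0$ with $1/\kappa\le w/w'\le\kappa$,*

$$
w\,a^{p-1}(a-\gamma b)+w'\,b^{p-1}(b-\gamma a)\ge0 .
$$

The second lemma rescales the rows of the kernel, which does not change $P$, so that its asymmetry is at most $\kappa$ on every edge.

**Lemma 2.2.** *There is $\mu:\mathcal H\to[1,\Lambda^2]$ such that the weights $w_{ij}=\mu(h_i)\,\omega(h_i,h_j)$ satisfy $1\le w_{ij}\le\Lambda^3$ and $w_{ij}\le\kappa w_{ji}$ for all $i,j$.*

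All proofs omitted from this section appear in Appendix A.

### 2.3 Lower Bound

**Theorem 2.3 (Lower bound).** *Let $f$ be regular, let $\kappa_0\ge1$ be the value of some cycle in (1), and let $p=p(\gamma,\kappa_0)$. For every sufficiently small $\epsilon$, there are a graph with $O(\epsilon^{-p})$ nodes and edges, attributes, inputs in $\{0,1\}$, and a pair of nodes $u,v$ with the following property. Inserting the edge $(u,v)$ increases $x_i^*$ by more than $2\epsilon$ at $\Omega(\epsilon^{-p})$ nodes $i\notin\{u,v\}$.*

*Consequently, when this edge is alternately inserted and deleted, every algorithm that explicitly maintains the fixed point changes $\Omega(\epsilon^{-p})$ entries at every update.*

The same bound holds in expectation if each entry is only required to be correct with probability $2/3$. Indeed, an entry is then correct both before and after an update with probability at least $1/3$.

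To see where (2) comes from, suppose that each node gives weight $\kappa_0$ to its neighbors in the previous layer. Suppose it has $b$ times as many neighbors in the next layer and gives them weight $1$. Ignoring self-loops and the non-linearity, the values $\lambda^\ell$ on layer $\ell$ solve the fixed-point equation when

$$
\gamma\,\frac{\kappa_0/\lambda+b\lambda}{\kappa_0+b}=1,\qquad\text{that is,}\qquad b=\frac{\kappa_0}{\lambda}\cdot\frac{\gamma-\lambda}{1-\gamma\lambda}.
$$

The signal reaches size $\epsilon$ at a layer with about $\epsilon^{-\ln b/\ln(1/\lambda)}$ edges. Maximizing over $\lambda$ gives (2). The full proof handles general cycles, non-integer $b$, self-loops and the activation, and loses only a constant factor.

### 2.4 Dynamic Algorithm

Each node stores a value $x_i$, two sums $S_i,Y_i$, and a *target* $\hat x_i$.

**Invariant 1.** $S_i=\sum_{j\in N(i)}\omega(h_i,h_j)$ and $Y_i=\sum_{j\in N(i)}\omega(h_i,h_j)\,x_j$.

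**Invariant 2.** $\hat x_i=\phi_{i,d(i)}(Y_i/S_i)$.

Put $\theta=(1-\gamma)\epsilon$.

> **Algorithm 1.** Set $x=0$, establish the invariants, and run Cleanup. For each edge update, run UpdateEdge and then Cleanup.
>
> - **UpdateEdge$(u,v)$.** Change the graph, leave $x$ unchanged, and restore the invariants at $u$ and $v$.
> - **Push$(i)$.** Set $x_i\leftarrow\hat x_i$ and restore the invariants at every $j\in N(i)$.
> - **Cleanup.** While some node $i$ has $|\hat x_i-x_i|>\theta$, run Push$(i)$.

UpdateEdge takes $O(1)$ time and Push$(i)$ takes $O(d(i))$ time. These bounds include keeping a list of the nodes above the threshold. All values and targets stay in $[-B,B]$.

**Lemma 2.4.** *When Cleanup ends, $\|x-x^*\|_\infty\le\epsilon$.*

*Proof.* We have $\|x-x^*\|_\infty\le\|x-\hat x\|_\infty+\|\hat x-x^*\|_\infty\le\theta+\gamma\|x-x^*\|_\infty$. ∎

### 2.5 Time Analysis

Fix a finite prefix of an execution, with times $0,\dots,T$. Step $t$ leads from time $t-1$ to time $t$ and is either one push or one edge update.

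**Swings.** Let $g(0),\dots,g(T)\in[-B,B]$. For an interval $I=[t,t']$ with $t<t'$, put $\Delta_Ig=g(t')-g(t)$. Two intervals *overlap* if they share more than one point. A *family* is a set of pairwise non-overlapping intervals. For a window $U=[t_0,t_1]$ and a level $c\ge0$, the truncated variation is

$$
\mathrm{TV}_U(c)=\max_{\text{families }\mathcal F\text{ in }U}\ \sum_{I\in\mathcal F}\big(|\Delta_Ig|-c\big).
$$

This is a maximum of finitely many affine functions with non-positive integer slopes, and it vanishes for $c\ge2B$. Hence there are unique numbers $2B\ge a_1\ge a_2\ge\dots\ge0$, eventually zero, such that

$$
\mathrm{TV}_U(c)=\sum_r(a_r-c)_+ .
$$

We call them the *swings* of $g$ in $U$. Taking $c=a_n$ shows that every family $\mathcal F$ of at most $n$ intervals in $U$ satisfies

$$
\sum_{I\in\mathcal F}|\Delta_Ig|\le \mathrm{TV}_U(a_n)+na_n=a_1+\dots+a_n. \tag{3}
$$

A level $c>0$ is *generic* if it differs from every $|\Delta_Ig|$ and from every swing in every window. Only finitely many levels are not generic.

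The edges at one node have different lifetimes, so we need a single family that serves all windows at once.

**Lemma 2.5.** *Let $c$ be generic and let $\mathcal A$ be an optimal family for $\mathrm{TV}_{[0,T]}(c)$. Let $U$ be any window, let $a_r$ be the swings in $U$, and let $n=\#\{r:a_r>c\}$. Then at most $n$ members of $\mathcal A$ are contained in $U$, and*

$$
\sum_{I\in\mathcal A,\ I\subseteq U}|\Delta_Ig|\ \ge\ a_1+\dots+a_n-4B .
$$

**Arcs.** An *arc* is a triple $e=(i,j,U)$, where $U$ is a maximal window throughout which $j\in N(i)$. Its reverse is $\bar e=(j,i,U)$. There are at most $2(m_0+k)$ arcs. We write $w_e=w_{ij}$ for the weight from Lemma 2.2, and $a_r(e)$ for the swings of the target $\hat x_i$ in $U$.

A target moves only when a neighbor moves or an incident edge changes.

**Lemma 2.6.** *Let $I=[t,t']$, and let $k_i(I)$ count the updates incident to $i$ among steps $t+1,\dots,t'$. Then*

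$$
\sum_{e=(i,j,U):\ I\subseteq U}w_e\big(|\Delta_I\hat x_i|-\gamma|\Delta_Ix_j|\big)\le 8\Lambda^3B\,k_i(I).
$$

Summing over an optimal family at each node gives an inequality that compares swings of equal rank and no longer mentions time.

**Lemma 2.7.** *Let $\Gamma=28\Lambda^3B(m_0+k)$. For all but finitely many $c>0$,*

$$
\sum_e w_e\sum_{r:\ a_r(e)>c}\big(a_r(e)-\gamma a_r(\bar e)\big)\le\Gamma .
$$

We integrate over $c$ and apply Lemma 2.1 to each arc and its reverse. This bounds the number $\nu(c)=\#\{(e,r):a_r(e)>c\}$ of large swings.

**Lemma 2.8.** *Let $p=p(\gamma,\kappa)$. For all but finitely many $c>0$,*

$$
\nu(c)\le\frac{2^p(2B)^{p-1}\,\Gamma}{(1-\gamma)\,c^{p}} .
$$

*If $\gamma\kappa<1$, then also $\sum_{e,r}a_r(e)\le\Gamma/(1-\gamma\kappa)$.*

Between two pushes of a node, its target moves by more than $\theta$. So the swings pay for the pushes.

**Theorem 2.9 (Total cost).** *Let $\epsilon\le B$ and $p=p(\gamma,\kappa)$. For every order of pushes, Algorithm 1 runs in total time $O((m_0+k)(1+C))$, where*

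$$
C=\begin{cases}
\dfrac{\Lambda^3}{1-\gamma\kappa}\cdot\dfrac B\theta & \text{if }\gamma\kappa<1,\\[2ex]
\dfrac{\Lambda^3}{1-\gamma}\cdot\dfrac B\theta\,\ln\dfrac{4B}\theta & \text{if }\gamma\kappa=1,\\[2ex]
\dfrac{\Lambda^3}{(1-\gamma)(p-1)}\left(\dfrac{8B}\theta\right)^{p} & \text{if }\gamma\kappa>1 .
\end{cases}
$$

For a constant kernel, $C=B/((1-\gamma)^2\epsilon)$, which recovers the per-update bound of [BHJ+26].

The proof does not use that Cleanup runs after every update. The theorem therefore also covers the batched strategy from the experiments of [BHJ+26]. Disjoint copies of the graph in Theorem 2.3 show that no batch size improves the exponent in the worst case.

## 3 Standard Attention Kernels

We now compute $\kappa$ for three common kernels. In each case the supremum in (1) is attained, so Theorem 1.1 applies.

**Theorem 3.1.**

1. *Every symmetric kernel has $\kappa=1$.*
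2. *Let $\mathcal H$ be the Euclidean unit ball and $\omega(h,h')\propto\exp(h^TQh')$. Then $\kappa=\exp\|Q-Q^T\|$, where the norm is the spectral norm.*
3. *Let $\mathcal H=[-R,R]^2$, and let $\omega((u,v),(u',v'))\propto\exp(\mathrm{LeakyReLU}(u+v'))$ be the GAT kernel with negative slope $\sigma\in[0,1]$. Then $\kappa=\exp((1-\sigma)R)$.*

*Proof.* The first claim is immediate.

For the second, let $J=Q-Q^T$, which we may assume is non-zero. The logarithm of the $\ell$-th factor in (1) is $(h^\ell)^TJh^{\ell-1}\le\|J\|$. Let $h^0$ be a top unit eigenvector of $J^TJ=-J^2$, and put $h^\ell=Jh^{\ell-1}/\|J\|$. Then $h^2=-h^0$. This gives a cycle of four unit vectors on which equality holds at every step.

For the third, write $\mathrm{LeakyReLU}(t)=\frac{1+\sigma}2t+\frac{1-\sigma}2|t|$. The linear part cancels around any cycle. For $h^\ell=(u,v)$ and $h^{\ell-1}=(u',v')$, the remaining part of the logarithm is

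$$
\tfrac{1-\sigma}2\big(|u+v'|-|u'+v|\big)\le(1-\sigma)R .
$$

Equality holds on the cycle of the four corners given by $(u,v)=(v',-u')$. ∎

For dot-product attention, the symmetric part of $Q$ thus affects only the constant factor. The following table evaluates (2) for $K=1$ and $\alpha=0.1$, rounded to two decimals.

| $\ln\kappa$ | $0.1$ | $0.5$ | $1$ | $2$ |
|---|---|---|---|---|
| optimal exponent $p$ | $1$ | $1.28$ | $2.15$ | $5.39$ |

For $K=1$ and any fixed $\kappa>1$, we have $p=\Theta(1/\alpha)$ as $\alpha\to0$. For the upper estimate, (2) gives $p\le1+\ln\kappa/\ln(1/\gamma)$. For the lower estimate, take $\lambda=\gamma^t$ with $t>1$ fixed and $\kappa\frac{t-1}{t+1}>1$, and note that $\frac{\gamma-\lambda}{1-\gamma\lambda}\to\frac{t-1}{t+1}$. So $1/\alpha$, which contributes only a polynomial factor in [BHJ+26], moves into the exponent for every irreversible kernel.

## 4 Conclusion

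We determined the optimal update exponent for every bounded attention kernel. It equals one exactly when $\gamma\kappa\le1$, and push attains it in all cases. The results have three limitations. A factor of $\log(1/\epsilon)$ remains open at $\gamma\kappa=1$. The lower bound concerns explicit maintenance and does not apply to data structures that estimate values on request. The upper bound does not cover attention scores that depend on the propagated values.

## A Omitted Proofs of Section 2

### A.1 The Exponent

*Proof of Lemma 2.1.* On $(0,\gamma)$ we have $\frac{\gamma-\lambda}{1-\gamma\lambda}<\gamma$, and this fraction tends to $\gamma$ as $\lambda\to0$. The quotient in (2) is continuous. It tends to $0$ as $\lambda\to0$ and to $-\infty$ as $\lambda\to\gamma$. If $\gamma\kappa\le1$, it is always negative, so $p=1$. If $\gamma\kappa>1$, it is positive for small $\lambda$, so it attains a positive maximum. In both cases, (2) gives

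$$
\kappa\lambda^{p-1}(\gamma-\lambda)\le1-\gamma\lambda\qquad\text{for }0<\lambda<\gamma. \tag{4}
$$

The claimed inequality is trivial if $a=b=0$. Otherwise, by symmetry and homogeneity, we may take $b=1$ and $a=\lambda\le1$. If $\lambda=0$ or $\lambda\ge\gamma$, both terms are non-negative. The remaining case follows from (4) and $w\le\kappa w'$. ∎

*Proof of Lemma 2.2.* Let $\mu(h)$ be the supremum of

$$
\prod_{\ell=1}^q\frac{\omega(h^{\ell-1},h^\ell)}{\kappa\,\omega(h^\ell,h^{\ell-1})}
$$

over all sequences $h^0,\dots,h^q=h$ with $q\ge0$. The empty product gives $\mu\ge1$. Appending a step back to $h^0$ multiplies the product by at least $1/(\kappa\Lambda)$. The resulting product is at most $1$, by (1) applied to the reversed cycle. Thus $\mu\le\kappa\Lambda\le\Lambda^2$. Finally, appending a step from $h$ to $h'$ shows that $\kappa\,\mu(h')\,\omega(h',h)\ge\mu(h)\,\omega(h,h')$. ∎

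### A.2 Lower Bound

*Proof of Theorem 2.3.* Constants may depend on $\alpha,\beta,f,\omega$ and the cycle, but never on $\epsilon$.

In both constructions below, $v$ is an otherwise isolated node with $s_v=1$, and all other inputs are zero. Without the edge $(u,v)$, we have $x^*_i=0$ for all $i\ne v$. From now on, $x^*$ denotes the fixed point with this edge.

The fixed-point map preserves non-negative vectors, so $x^*\ge0$ and $x_v^*\ge f(\alpha)/2$. Regularity implies $f(t)=\Omega(t)$ on every bounded subset of $[0,\infty)$. Since $P_{ij}\ge1/(\Lambda d(i))$, every $j\in N(i)$ satisfies

$$
x_i^*\ \ge\ d(i)^{\beta-1}f\big((1-\alpha)\,d(i)^{-\beta}x_j^*/\Lambda\big)\ =\ \Omega\big(x_j^*/d(i)\big). \tag{5}
$$

If $p=1$, let $u$ be the center of a star with $m$ leaves, as in [BHJ+26]. Two applications of (5) give the value $\Omega(1/m)$ at every leaf. A suitable $m=\Theta(1/\epsilon)$ proves the theorem.

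Assume now that $p>1$, and let $\lambda$ attain the supremum in (2) for $\kappa_0$. Then

$$
\kappa_0\,\frac{\gamma/\lambda-1}{1-\gamma\lambda}=\lambda^{-p}. \tag{6}
$$

**The graph.** Extend the cycle $h^0,\dots,h^q=h^0$ periodically. For $\ell\ge1$, put

$$
\omega_\ell^-=\omega(h^\ell,h^{\ell-1}),\qquad \omega_\ell^+=\omega(h^\ell,h^{\ell+1}),\qquad b_\ell=\frac{\omega^-_\ell}{\omega^+_\ell}\cdot\frac{\gamma/\lambda-1}{1-\gamma\lambda}.
$$

By (6), any $q$ consecutive numbers $b_\ell$ have product $\lambda^{-pq}$. Hence $b_1\cdots b_{\ell-1}=\Theta(\lambda^{-p\ell})$.

Let $M$ be a large integer. Until we fix it, implied constants are independent of $M$. Define

$$
E_\ell=\big\lceil M^3(1+1/\ell)\,b_1\cdots b_{\ell-1}\big\rceil .
$$

For large $M$, we have $E_\ell\ge M^2(\ell+1)^4$ for all $\ell\ge1$.

The graph has layers $0,\dots,L+1$. Layer $\ell$ consists of $n_\ell$ nodes with attribute $h^\ell$, where

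$$
n_0=E_1,\qquad n_\ell=\big\lceil E_\ell/(M\ell^2)\big\rceil\quad(1\le\ell\le L),\qquad n_{L+1}=E_{L+1}.
$$

These choices give $E_\ell\le n_{\ell-1}n_\ell$ for $1\le\ell\le L+1$. Join layers $\ell-1$ and $\ell$ by a simple bipartite graph with $E_\ell$ edges, in which degrees on the same side differ by at most one. A graph minimizing the sum of squared degrees has this property, since otherwise one could move an edge. The nodes of layer $L+1$ then have one neighbor besides themselves, and we call them leaves. Finally, join $u$ to all of layer $0$. The attributes of $u$ and $v$ are arbitrary.

**The linear inequality.** Let $i$ be a node in layer $\ell$, where $1\le\ell\le L$. Let $d^-$ and $d^+$ count its neighbors in the previous and next layers. They are within one of $E_\ell/n_\ell$ and $E_{\ell+1}/n_\ell$. So both are $\Theta(M\ell^2)$, and

$$
\frac{d^+}{d^-}=b_\ell\left(1-\frac1{(\ell+1)^2}\right)\left(1\pm O\!\left(\frac1{M\ell^2}\right)\right).
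$$

Let $\zeta$ be the vector equal to $\lambda^\ell$ on layer $\ell$. The normalizing sum at $i$ is $S_i=\omega^-_\ell d^-+\omega(h^\ell,h^\ell)+\omega^+_\ell d^+=\Theta(d^-)$. By the definition of $b_\ell$,

$$
\begin{aligned}
S_i\left(\frac{\gamma(P\zeta)_i}{\lambda^\ell}-1\right)
&=\omega_\ell^-d^-\left(\frac\gamma\lambda-1\right)-\omega^+_\ell d^+(1-\gamma\lambda)-\omega(h^\ell,h^\ell)(1-\gamma)\\
&=\omega_\ell^-d^-\left(\frac\gamma\lambda-1\right)\left(\frac1{(\ell+1)^2}\pm O\!\left(\frac1{M\ell^2}\right)\right).
\end{aligned}
$$

We now fix $M$ large enough, independently of $L$. Then there is $\delta>0$, independent of $\ell$ and $L$, such that

$$
\gamma(P\zeta)_i\ge(1+\delta/\ell^2)\,\lambda^\ell. \tag{7}
$$

**The activation.** The degrees of $u$ and of the nodes in layer $0$ do not depend on $L$. By (5), $x^*\ge\tau$ on layer $0$ for a constant $\tau>0$, which we are free to decrease. On the layers, define

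$$
\xi_i=\tau(\zeta_i-\lambda^{L+1})\ge0 .
$$

Let $i$ be in layer $\ell$ with $1\le\ell\le L$, and put $m=(P\xi)_i\in[0,\tau\lambda^{\ell-1}]$. Regularity gives

$$
\phi_{i,d(i)}(m)\ge\gamma m\,\big(1-C_f\,d(i)\,m\big).
$$

Here $d(i)m=O(\tau\ell^2\lambda^\ell)$, and $\ell^4\lambda^\ell$ is bounded. So a small enough constant $\tau$ ensures $1-C_fd(i)m\ge(1+\delta/\ell^2)^{-1}$ for all $\ell$. Together with (7), this gives

$$
\phi_{i,d(i)}\big((P\xi)_i\big)\ \ge\ \tau\,\frac{\gamma(P\zeta)_i-\gamma\lambda^{L+1}}{1+\delta/\ell^2}\ \ge\ \xi_i. \tag{8}
$$

**Comparison.** Let $\eta$ be the maximum of $\xi_i-x_i^*$ over all layers, and suppose $\eta>0$. Since $\xi\le x^*$ on layers $0$ and $L+1$, the maximum is attained at a node $i$ to which (8) applies. By monotonicity and the Lipschitz bound,

$$
x_i^*\ge\phi_{i,d(i)}\big((P\xi)_i-\eta\big)\ge\xi_i-\gamma\eta .
$$

This gives $\eta\le\gamma\eta$, a contradiction. Hence $x^*\ge\tau(1-\lambda)\lambda^L$ on layer $L$. By (5), every leaf has value at least $c_0\lambda^L$ for a constant $c_0>0$.

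Choose the largest $L$ with $c_0\lambda^L>2\epsilon$. There are $E_{L+1}=\Theta(\lambda^{-pL})=\Theta(\epsilon^{-p})$ leaves. The numbers $E_\ell$ grow geometrically, so the whole graph has size $O(\epsilon^{-p})$. No stored value of a leaf can be accurate both with and without the edge $(u,v)$, which proves the last claim. ∎

### A.3 Time Analysis

*Proof of Lemma 2.5.* We write $\Delta_I$ for $\Delta_Ig$ and call its sign the sign of $I$. We first prove three facts about a family $\mathcal F$ that is optimal at level $c$ for some window $U'$.

*(a) Every member has $|\Delta_I|>c$, and consecutive members have opposite signs.*

A member with $|\Delta_I|<c$ could be removed, and equality is excluded because $c$ is generic. Suppose two consecutive members are both positive; the negative case is symmetric. Let $-y$ be the increment of $g$ over the gap between them, with $y=0$ if they touch. If $y>c$, adding the gap improves $\mathcal F$. If $y<c$, merging the two members improves it by at least $c-y$.

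*(b) Every interval $J\subseteq U'$ with $|\Delta_J|>c$ overlaps a member of the same sign.*

Suppose not, and assume by symmetry that $J$ is positive. By (a), $J$ overlaps at most one member. It overlaps at least one, since otherwise it could be added. Let $I$ be this member, which is negative.

Let $q_1$ and $q_2$ count the pieces of $J\setminus I$ and $I\setminus J$, taken as closed intervals. At each end, at most one of $I,J$ extends past the other, so $q_1+q_2\le2$. There are two ways to change $\mathcal F$:

- Adding the pieces of $J\setminus I$ gains at least $\Delta_J-\Delta_{I\cap J}-q_1c$.
- Replacing $I$ by $J$ and the pieces of $I\setminus J$ gains at least $\Delta_J+\Delta_{I\cap J}-q_2c$.

The two gains sum to at least $2(\Delta_J-c)>0$, which contradicts optimality.

*(c) If a family $\mathcal Z$ in $U'$ has the properties in (a), then its members overlap at least $|\mathcal Z|$ distinct members of $\mathcal F$.*

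Use (b) to assign to each member of $\mathcal Z$ an overlapping member of $\mathcal F$ of the same sign. Suppose two members are assigned the same $I$. Then a member of $\mathcal Z$ of the opposite sign lies between them, and hence inside $I$. This contradicts (b).

Now let $\mathcal B$ be optimal for $U$. Its objective, as a function of the level, is an affine function of slope $-|\mathcal B|$ that touches $\mathrm{TV}_U$ from below at $c$. Since $\mathrm{TV}_U$ has derivative $-n$ at $c$, we get $|\mathcal B|=n$.

The members of $\mathcal A$ contained in $U$ are consecutive, so they have the properties in (a). Applying (c) with $\mathcal F=\mathcal B$ shows that there are at most $n$ of them.

Let $\mathcal A'$ be the set of members of $\mathcal A$ that overlap $U$. Applying (c) with $\mathcal F=\mathcal A$ and $\mathcal Z=\mathcal B$ gives $|\mathcal A'|\ge n$. Replacing $\mathcal A'$ by $\mathcal B$ cannot improve $\mathcal A$. Therefore

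$$
\sum_{I\in\mathcal A'}|\Delta_I|\ \ge\ \mathrm{TV}_U(c)+c\,|\mathcal A'|\ \ge\ a_1+\dots+a_n .
$$

At most two members of $\mathcal A'$ are not contained in $U$, and each contributes at most $2B$. ∎

*Proof of Lemma 2.6.* We first bound the effect of a change in degree. Let $d\ge d_0\ge1$, let $|m|\le B$, and put $\rho=(d_0/d)^{1-\beta}\in[d_0/d,1]$. The definition of $\phi$ gives $\phi_{i,d}(\rho m)=\rho\,\phi_{i,d_0}(m)$. Hence

$$
|\phi_{i,d}(m)-\phi_{i,d_0}(m)|\le|\phi_{i,d}(m)-\phi_{i,d}(\rho m)|+(1-\rho)B\le 2B\,\frac{d-d_0}{d_0}. \tag{9}
$$

Let $N_0$ be the set of nodes adjacent to $i$ throughout $I$. It contains $i$. Put

$$
d_0=|N_0|,\qquad S=\sum_{j\in N_0}w_{ij}\le\Lambda^3d_0,\qquad \bar m=\frac1S\sum_{j\in N_0}w_{ij}x_j .
$$

At either endpoint of $I$, node $i$ has at most $k_i(I)$ neighbors outside $N_0$. Since $P_{ij}$ is proportional to $w_{ij}$, at both endpoints we have $|(Px)_i-\bar m|\le2B\Lambda^3k_i(I)/S$. Combining this with (9), at both endpoints,

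$$
|\hat x_i-\phi_{i,d_0}(\bar m)|\le4B\Lambda^3k_i(I)/S .
$$

It follows that

$$
|\Delta_I\hat x_i|\le\frac\gamma S\sum_{j\in N_0}w_{ij}|\Delta_Ix_j|+\frac{8B\Lambda^3k_i(I)}S .
$$

Multiplying by $S$ proves the lemma. ∎

*Proof of Lemma 2.7.* We first compare values with targets. Let $e=(i,j,U)$ be an arc with $U=[t_0,t_1]$, and let $\mathcal F$ be a family of at most $n$ intervals in $U$. We claim that

$$
\sum_{I\in\mathcal F}|\Delta_Ix_j|\le\sum_{r\le n}a_r(\bar e)+2B. \tag{10}
$$

For $t\in U$, let $\pi(t)+1$ be the last step in $(t_0,t]$ at which $j$ is pushed, if there is one. Then $x_j(t)=\hat x_j(\pi(t))$. The map $\pi$ is non-decreasing and takes values in $U$.

If $\pi$ is undefined at both endpoints of $I$, then $\Delta_Ix_j=0$. At most one member of $\mathcal F$ has $\pi$ defined at only its right endpoint, and it contributes at most $2B$. The other members are mapped by $\pi$ to single points or to non-overlapping intervals in $U$. Applying (3) to $\hat x_j$ proves (10).

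Now let $c$ be generic for all the sequences $\hat x_i$. Let $\mathcal A_i$ be an optimal family for $\hat x_i$ on $[0,T]$ at level $c$. Sum Lemma 2.6 over all $i$ and all $I\in\mathcal A_i$. Each update is counted at most once for each endpoint, so

$$
\sum_{e=(i,j,U)}w_e\sum_{I\in\mathcal A_i,\ I\subseteq U}\big(|\Delta_I\hat x_i|-\gamma|\Delta_Ix_j|\big)\le16\Lambda^3Bk .
$$

By Lemma 2.5 and (10), the inner sum is at least

$$
\sum_{r:\ a_r(e)>c}\big(a_r(e)-\gamma a_r(\bar e)\big)-6B .
$$

There are at most $2(m_0+k)$ arcs, each of weight at most $\Lambda^3$. The terms $6B$ therefore contribute at most $12\Lambda^3B(m_0+k)$. ∎

*Proof of Lemma 2.8.* Fix $y>0$ and put $a'_r(e)=(a_r(e)-y)_+$. We claim that

$$
\sum_{e,r}w_e\,a'_r(e)^{p-1}\big(a_r(e)-\gamma a_r(\bar e)\big)\le(2B)^{p-1}\Gamma. \tag{11}
$$

For $p>1$, multiply Lemma 2.7 by $(p-1)(c-y)^{p-2}$ and integrate over $c\in(y,y+2B)$, using that all swings are at most $2B$. For $p=1$, (11) is Lemma 2.7 at $c=y$, so it holds for all but finitely many $y$.

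Whenever $a'_r(e)>0$, we have

$$
a_r(e)-\gamma a_r(\bar e)\ \ge\ a'_r(e)-\gamma a'_r(\bar e)+(1-\gamma)y .
$$

Pairing each arc with its reverse and applying Lemmas 2.1 and 2.2 gives

$$
\sum_{e,r}w_e\,a'_r(e)^{p-1}\big(a'_r(e)-\gamma a'_r(\bar e)\big)\ge0 .
$$

Here a self-loop is its own reverse and contributes non-negative terms. Since $w_e\ge1$, (11) now implies

$$
(1-\gamma)\,y\sum_{e,r}a'_r(e)^{p-1}\le(2B)^{p-1}\Gamma .
$$

Each swing larger than $2y$ contributes at least $y^{p-1}$ to this sum. Taking $y=c/2$ proves the first claim.

For the second claim, apply Lemma 2.7 at a level below all positive swings. The omitted terms have $a_r(e)=0$ and are non-positive, so we may add them. Then

$$
\Gamma\ge\sum_{e,r}w_e\big(a_r(e)-\gamma a_r(\bar e)\big)=\sum_{e,r}(w_e-\gamma w_{\bar e})\,a_r(e)\ge(1-\gamma\kappa)\sum_{e,r}a_r(e). \qquad ∎
$$

*Proof of Theorem 2.9.* Charge a push of $i$ one unit to each current arc leaving $i$. Suppose an arc $e=(i,j,U)$ is charged at steps $t_0<\dots<t_n$. For $1\le l\le n$, the value of $i$ just before step $t_l$ is $\hat x_i(t_{l-1}-1)$. The push condition therefore gives

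$$
|\hat x_i(t_l-1)-\hat x_i(t_{l-1}-1)|>\theta .
$$

These $n$ intervals form a family in $U$, so $n\theta/2\le\sum_r(a_r(e)-\theta/2)_+$. Summing over arcs, the total charge is at most

$$
2(m_0+k)+\frac2\theta\sum_{e,r}\big(a_r(e)-\theta/2\big)_+\ =\ 2(m_0+k)+\frac2\theta\int_{\theta/2}^{2B}\nu(c)\,dc .
$$

By Lemma 2.8, in the cases $\gamma\kappa<1$, $\gamma\kappa=1$ and $\gamma\kappa>1$, the last term is at most

$$
\frac{2\Gamma}{(1-\gamma\kappa)\theta},\qquad \frac{4\Gamma}{(1-\gamma)\theta}\ln\frac{4B}\theta,\qquad\text{and}\qquad \frac{4^p(2B)^{p-1}\Gamma}{(1-\gamma)(p-1)\theta^p},
$$

respectively. These bounds hold for every finite prefix of the execution, so every call to Cleanup terminates. All work outside pushes takes $O(m_0+k)$ time. Substituting $\Gamma=28\Lambda^3B(m_0+k)$ completes the proof. ∎
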